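\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[The distribution function of the spectral norm]{Lower Tails and the Distribution Function of the Spectral Norm for Matrices with Independent Symmetric Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{graph signing, lower deviation, small ball probability, spectral norm, structured random matrix}

\begin{abstract}
Let $X$ be a real symmetric random matrix whose entries on and below the diagonal are independent and symmetrically distributed. No moment assumption is made. We prove that for every $t>0$ the quantity $-\log \P\{\|X\|\le t\}$ is equivalent, up to universal constants in front and in $t$, to the supremum of $-\sum_v\log \P\{\|Xv\|_2\le t\}$ over families of disjointly supported unit vectors. The main content is the lower tail, which moment bounds do not reach. For Gaussian entries and Gaussian mixtures, we deduce that $\|X\|$ is stochastically dominated by a universal multiple of the largest row norm. This gives an explicit formula for weighted entries with density proportional to $e^{-|x|^\alpha}$, $0<\alpha\le2$. We also show that in any graph with $n$ vertices and maximum degree $d$, at least a fraction $\exp(-ne^{-d})$ of the signings have norm at most $C\sqrt d$.
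\end{abstract}

\maketitle

\section{Introduction and Main Result}

A central aim of nonasymptotic random matrix theory is to understand how the spectrum depends on the pattern of the entries. The basic model is an $n\times n$ symmetric matrix $X=(b_{ij}\xi_{ij})$, where the $b_{ij}\ge0$ are deterministic and $\{\xi_{ij},i\ge j\}$ are independent. It contains Wigner matrices, band matrices and randomly signed graphs. Denote the rows of $X$ by $X_i$, and put
\[
R(X)=\max_i\|X_i\|_2,\qquad \sigma_i^2=\sum_jb_{ij}^2,\qquad m_i=\max_jb_{ij}.
\]
This paper concerns the distribution function of the spectral norm $\|X\|$. We first recall what is known about its mean and its upper tail.

For standard Gaussian $\xi_{ij}$, Bandeira and van Handel \cite{BvH} proved
\[
\E\|X\|\lesssim\max_i\sigma_i+\max_im_i\sqrt{\log n}.
\]
Lata\l a, van Handel and Youssef \cite{LvHY} then found the correct order for every profile, $\E\|X\|\asymp\E R(X)$, together with the tail comparison
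\begin{equation}\label{eq:lvhy}
\P\{\|X\|\ge t\}\le C\,\P\{R(X)\ge t/C\}.
\end{equation}
For random signs the rows no longer determine the norm. Lata\l a and \'Swi\k{a}tkowski \cite{LS} conjectured a formula for $\E\|X\|$ in this case. Lata\l a \cite{La} proved it up to a factor $\log\log\log n$, and Fang \cite{Fa} proved it in full. Meller \cite{Me} extended it to centered entries with $\|\xi_{ij}\|_{2p}\le\kappa\|\xi_{ij}\|_p$ for all $p\geq1$, and to all moments of $\|X\|$ of order $p\ge1$.

Our starting point is the work of Dai and Su \cite{DS}. For centered entries with $\|\xi_{ij}\|_p\asymp p^{1/\alpha}$ and $0<\alpha\le2$, they showed that
\begin{equation}\label{eq:ds}
\P\big\{\|X\|\ge C\,\E\|X\|+t\max_im_i\big\}\le Ce^{-ct^\alpha},\qquad t\ge0,
\end{equation}
with a matching lower bound. The constants depend on $\alpha$ and on the moment bounds. (The inequality is stated there for all $\alpha>0$, but $\alpha\le2$ is needed. If $b_{ij}=1$ and the entries are symmetric Weibull variables, then all entries exceed $1$, and so $\|X\|\ge n$, with probability at least $e^{-Cn^2}$.)

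These results give bounds of the form $\P\{\|X\|\le t\}\ge1-x$, which become empty once $t$ is a small multiple of the typical norm. Less is known in that range. For Gaussian Wigner matrices the probability decays like $e^{-cn^2}$ \cite{BG}, while sparse Gaussian networks have a stretched exponential lower tail \cite{GN}. Mourtada \cite{Mo} recently characterized the small ball probabilities of general Gaussian norms by covering numbers and local widths, and treated the spectral norm of a matrix with i.i.d.\ entries as an example. Those parameters still have to be computed for each profile.

For discrete entries it is already difficult to show that $\P\{\|X\|\le t\}$ is positive. Consider a randomly signed graph of maximum degree $d$. Bilu and Linial \cite{BL} proved positivity at $t=C\sqrt{d\log^3d}$. The order $\sqrt d$ was reached by the interlacing method of Marcus, Spielman and Srivastava \cite{MSS}. Recent algorithms and improved constants are in \cite{JSS,Be}, and Akbas and Sra \cite{AS} showed that there are exponentially many signings of norm $O(\sqrt d)$.

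We estimate $\P\{\|X\|\le t\}$ from both sides, for all $t$ and all symmetric laws of the entries. Call a family $\mathcal V$ of unit vectors in $\mathbb R^n$ a \emph{disjoint system} if its members have pairwise disjoint supports. Define
\[
Q(t)=\inf_{\mathcal V}\prod_{v\in\mathcal V}\P\{\|Xv\|_2\le t\},\qquad
\Lambda(t)=\sup_{\mathcal V}\sum_{v\in\mathcal V}\P\{\|Xv\|_2>t\},
\]
where $\mathcal V$ ranges over deterministic disjoint systems.

\begin{theorem}\label{th:main}
There is a universal constant $C$ with the following property. Let $X$ be a real symmetric random matrix such that $\{X_{ij},i\ge j\}$ are independent and symmetrically distributed. Then for every $t>0$,
\[
Q(t/C)^2\le\P\{\|X\|\le t\}\le Q(t)^{1/2}.
\]
\end{theorem}

The left inequality is the substantial one. It follows from a more precise statement, which plays the role of a local lemma for the spectral norm.

\begin{theorem}\label{th:local}
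Under the same assumptions, for every $t>0$ and $0<\delta\le1$,
\[
\P\{\|X\|\le Ct/\delta\}\ge\P\{R(X)\le t\}\,e^{-\delta\Lambda(t)},
\]
where $C$ is a universal constant.
\end{theorem}

\begin{remark}
A disjoint system is orthonormal, so $\Lambda(t)\le x:=\E\tr|X/t|^p$ for every $p\ge2$. The moment method gives $\P\{\|X\|\le t\}\ge1-x$. Theorem \ref{th:local} gives
\[
\P\{\|X\|\le Ct\}\ge\P\{R(X)\le t\}\,e^{-x},
\]
which remains informative when $x$ is large. Rectangular matrices $B$ with independent symmetric entries are covered by taking $X=\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$.
\end{remark}

We give three applications. The first removes the factor in front of the probability in \eqref{eq:lvhy}, so that the comparison covers the lower tail as well.

\begin{theorem}\label{th:gauss}
Let $X=(b_{ij}g_{ij})$ be symmetric, where $\{g_{ij},i\ge j\}$ are independent standard Gaussian variables. The matrix $(b_{ij})$ may be deterministic, or random and independent of $(g_{ij})$. Then, with a universal constant $C$, for every $t>0$,
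\[
\P\{R(X)\le t/C\}\le\P\{\|X\|\le t\}\le\P\{R(X)\le t\}.
\]
\end{theorem}

Thus every quantile of $\|X\|$ is comparable to the same quantile of $R(X)$. This leads to an explicit counterpart of \eqref{eq:ds} at all levels.

\begin{corollary}\label{cor:explicit}
Let $X=(b_{ij}\xi_{ij})$ be symmetric, where the $b_{ij}\ge 0$ are deterministic and $\{\xi_{ij},i\ge j\}$ are independent with density proportional to $e^{-|x|^\alpha}$, $0<\alpha\le2$. Put
\[
\Psi(t)=\sum_{i:\,m_i>0}\Big(e^{-(t/m_i)^\alpha}+\sup_{\lambda\ge0}\Big\{\sum_j\log(1+\lambda b_{ij}^2)-\lambda t^2\Big\}\Big).
\]
Then, with $C$ depending only on $\alpha$, for every $t>0$,
\[
\exp\big(-C\Psi(t/C)\big)\le\P\{\|X\|\le t\}\le\exp\big(-\Psi(Ct)/C\big).
\]
\end{corollary}

For example, if $(b_{ij})$ is the adjacency matrix of any $d$-regular graph, then
\[
\Psi(t)=ne^{-t^\alpha}+n\big(d\log(d/t^2)-d+t^2\big)\mathbb I_{\{t^2<d\}}.
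\]

\begin{corollary}\label{cor:sign}
Let $X$ be the adjacency matrix of a uniformly random signing of a simple graph with $n$ vertices and maximum degree $d\ge1$. Then, with a universal constant $C$, for every $t\ge\sqrt d$,
\[
\P\{\|X\|\le Ct\}\ge\exp(-ne^{-t^2}).
\]
\end{corollary}

The proof of Theorem \ref{th:local} has three main steps. Trace moments bound the expected number of large eigenvalues. We then show that the norm can be made small by deleting a set of indices whose expected size obeys the same bound. Finally, the deleted rows and columns can be put back at the cost of a constant factor in probability for each index.

\section{Preliminaries}

\subsection{Notations}
The letters $C,C_1,\dots$ denote universal constants unless stated otherwise, and $C$ may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. A subscript indicates dependence on a parameter. The principal submatrix of $M$ indexed by $U$ is $M_U$, and $\preceq$ is the semidefinite order. For $i\ne j$, the matrix $E_{ij}$ has ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere.

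For a symmetric matrix $A$ we write $A\circ\eps=(a_{ij}\eps_{ij})$, where $\eps_{ij}=\eps_{ji}$ are otherwise independent uniform signs. Probability and expectation over the signs alone are $\P_\eps$ and $\E_\eps$. We set
\[
h(A,u)=-\log\P_\eps\{\|A\circ\eps\|\le u\}.
\]
We call $A$ \emph{admissible} if it is symmetric, has nonnegative entries and zero diagonal, and satisfies $R(A)\le1$.

\subsection{Tails and Moments}
The next lemma is the classical stopping time argument of Kahane and Hoffmann-J\o rgensen.

\begin{lemma}\label{lem:hj}
Let $S=\zeta_1+\dots+\zeta_N$ be a sum of independent symmetric random vectors with $\|\zeta_i\|_2\le1$. If $p\ge1$ and $\P\{\|S\|_2>1\}\le e^{-p}/4$, then $\E\|S\|_2^{4p}\le5^{4p}$.
\end{lemma}

\begin{proof}
Let $S_m$ be the partial sums. Put $\tau_0=0$, and let $\tau_{r+1}$ be the first $m>\tau_r$ with $\|S_m-S_{\tau_r}\|_2>1$. L\'evy's inequality, with the summands in the order $s+1,\dots,N,1,\dots,s$, gives
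\[
\P\{\tau_{r+1}<\infty\mid\tau_r=s\}\le2\P\{\|S\|_2>1\}\le e^{-p}/2.
\]
Each completed increment has norm at most $2$, so $\tau_\ell=\infty$ implies $\|S\|_2\le2\ell-1$. Hence
\[
\E\|S\|_2^{4p}\le1+\sum_{\ell\ge1}2^{-\ell}\big(3\ell e^{-\ell/4}\big)^{4p}\le1+(12/e)^{4p}\le5^{4p}.\qedhere
\]
\end{proof}

\subsection{Contraction Principle}
We shall usually apply the following fact conditionally on the absolute values of the entries.

\begin{lemma}[Theorem 4.4 in \cite{LT}]\label{lem:contr}
Let $x_i$ be finitely many vectors in a normed space and let $|\theta_i|\le1$. Put $S=\sum\eps_ix_i$ and $S'=\sum\theta_i\eps_ix_i$. Then $\E\|S'\|^p\le\E\|S\|^p$ for $p\ge1$, and $\P\{\|S'\|>t\}\le2\P\{\|S\|>t\}$ for $t>0$.
\end{lemma}

\subsection{Correlation Inequalities}

\begin{lemma}[Harris \cite{Ha}, Finner \cite{Fi}]\label{lem:corr}
Consider functions of finitely many independent real random variables.

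\textup{(a)} If $f,g$ are bounded and coordinatewise nonincreasing, then $\E fg\ge\E f\,\E g$.

\textup{(b)} If each variable is used by at most two of the events $\Omega_1,\dots,\Omega_r$, then $\P(\bigcap_k\Omega_k)\le\prod_k\P(\Omega_k)^{1/2}$.
\end{lemma}

For $X$ as in Theorem \ref{th:main}, we apply this to the variables $|X_{ij}|$, $i\ge j$, and obtain
\begin{equation}\label{eq:rows}
\prod_i\P\{\|X_i\|_2\le t\}\le\P\{R(X)\le t\}\le\prod_i\P\{\|X_i\|_2\le t\}^{1/2}.
\end{equation}

\section{Proof of Theorems \ref{th:main} and \ref{th:local}}

\subsection{Trace Moments}
Estimates of the following type were proved by Fang \cite{Fa} for signs, and by Meller \cite[Proposition 1.4]{Me} under a regularity assumption on the moments. They also group terms according to the set of vertices involved. We need a version without regularity, so we give a direct proof.

\begin{lemma}\label{lem:trace}
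Let $Y$ be an $n\times n$ matrix as in Theorem \ref{th:main}, with zero diagonal, and let $k\ge1$ be an integer. Suppose that $\E\|Yv\|_2^{4k}\le1$ for every unit vector $v$ with at most $k+1$ nonzero coordinates. Then $\E\tr Y^{2k}\le nC^{2k}$.
\end{lemma}

\begin{proof}
Fix an index $o$. For each edge $e$ of the complete graph write $Y_e=\eps_ey_e$ with $y_e=|Y_e|$. Then $\E_\eps(Y^{2k})_{oo}$ is the sum of $\prod_ey_e^{\mu_e}$ over the closed walks of length $2k$ from $o$ in which all edge multiplicities $\mu_e$ are even. Such a walk uses at most $k$ distinct edges, and these contain a spanning tree of the set of visited vertices.

Let $T$ be a tree rooted at $o$, with at most $k$ edges and vertex set $U$. Let $d_i$ be the number of children of $i$, and put $d_e=d_i$ if $e$ joins $i$ to a child. Define
\[
\omega_T=\prod_{e\in T}d_ey_e^2,\qquad \zeta_i^2=\sum_{j\text{ child of }i}y_{ij}^2.
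\]
Form $\hat Y$ from $Y_U$ by replacing $y_e$ with $\hat y_e=y_e+d_e^{-1/2}$ for $e\in T$. For $\mu\ge2$ we have $y_e^\mu\le d_ey_e^2\,\hat y_e^{\mu}$. Therefore the even walks with vertex set $U$ that use every edge of $T$ contribute at most
\[
\omega_T\,\E_\eps(\hat Y^{2k})_{oo}\le\omega_T\,\E_\eps\|\hat Y\|^{2k}.
\]

Write $\hat Y=Y'+B+B^\top$, where $Y'$ contains the entries outside $T$, and row $i$ of $B$ contains the entries joining $i$ to its children. The rows of $B$ have disjoint supports, so $\|B\|\le1+\max_i\zeta_i$. The matrix $Y'$ is independent of $\omega_T$. Lemma \ref{lem:contr} and a $1/2$-net of the unit sphere of $\mathbb R^U$ give
\[
\E\|Y'\|^{2k}\le\E\|Y_U\|^{2k}\le4^k5^{k+1}.
\]
It follows that
\begin{equation}\label{eq:trees}
\E(Y^{2k})_{oo}\le C^k\sum_T\E\Big[\omega_T\Big(1+\sum_{i\in U}\zeta_i^{2k}\Big)\Big].
\end{equation}

Now $\prod_{e\in T}d_e=\prod_id_i^{d_i}\le3^k\prod_id_i!$, and $\prod_id_i!$ counts the ways to order the children of every vertex. A tree with such an ordering is the same as a plane tree $\Theta$ with an injective labelling $\phi$ that sends the root to $o$. There are at most $4^{k+1}$ plane trees with at most $k$ edges. So the sum in \eqref{eq:trees} is at most $3^k4^{k+1}(k+2)$, provided that
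\begin{equation}\label{eq:label}
\sum_{\phi\text{ injective}}\E\prod_{x\in\Theta}\Big(\zeta_{\phi(x)}^{q_x}\prod_{x'\text{ child of }x}y_{\phi(x)\phi(x')}^2\Big)\le1
\end{equation}
for every $\Theta$ and all exponents $q_x\in\{0,2k\}$.

For injective $\phi$, the factors indexed by $x$ involve disjoint sets of edges, so the expectation factorizes. In each factor bound $\zeta_{\phi(x)}$ by $\|Y_{\phi(x)}\|_2$, and then drop the injectivity requirement. Sum over the labels from the leaves towards the root. If $x$ has label $i$ and $d$ children, summing its factor over their labels gives $\E\|Y_i\|_2^{q_x+2d}$. This is at most $1$ because $q_x+2d\le4k$. Hence \eqref{eq:label} holds.
\end{proof}

\subsection{Deleting Rows and Columns}
Regularizing a norm by deleting rows and columns is a familiar idea; see \cite{RV} for i.i.d.\ entries. Here the number of deleted indices has to be controlled by trace moments, for an arbitrary profile. We use a barrier function, in the spirit of \cite{BSS}, and optimize it over diagonal shifts. The optimization bounds the diagonal of the gradient, and it can only decrease second derivatives.

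\begin{lemma}\label{lem:delete}
Let $A$ be admissible, $Y=A\circ\eps$, $z\ge12$, and let $k\ge1$ be an integer. There is a set of indices $S=S(\eps)$ such that
\[
\|Y_{S^c}\|\le z+2\qquad\text{and}\qquad\E|S|\le24\,\E\tr(2Y/z)^{2k}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the barrier.} For $\lambda<z+1$ put $x=(\lambda-z)_+$ and
\[
f(\lambda)=-\log(1-x)-x-\frac{x^2}{2},\qquad\gamma(\lambda)=\frac x{1-x}.
\]
Set $f=\infty$ on $[z+1,\infty)$. Then $f$ is nonnegative, convex and lower semicontinuous. On $(-\infty,z+1)$ it is $C^2$, and $f'=\gamma-x=x^2/(1-x)$. If $y=(\mu-z)_+$, then
\[
f'(\lambda)-f'(\mu)=(x-y)\Big(\frac1{(1-x)(1-y)}-1\Big).
\]
Consequently
\begin{equation}\label{eq:divided}
\frac{f'(\lambda)-f'(\mu)}{\lambda-\mu}\le\gamma(\lambda)\gamma(\mu)+\gamma(\lambda)+\gamma(\mu),
\end{equation}
where the left side means $f''(\lambda)$ when $\lambda=\mu$.

For a symmetric matrix $M$ define
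\begin{align*}
F(M)&=\min_D\{\tr D+\tr f(M-D)\},\\
\tau(M)&=\min_D\{\tr D:\ M\preceq(z+1)I+D\},
\end{align*}
where $D$ ranges over nonnegative diagonal matrices. Both minima are attained, and both functions are finite and convex. Let $D$ be a minimizer for $F(M)$, and put
\[
\rho=f'(M-D)\succeq0,\qquad\Gamma=\gamma(M-D)\succeq0.
\]
The first order conditions say that $\rho_{ii}\le1$, with equality when $D_{ii}>0$. Since $f'$ vanishes below $z$ and $M-D\preceq(z+1)I$, we get
\begin{equation}\label{eq:lower}
\tr(M\rho)=\tr\big((M-D)\rho\big)+\tr D\ge z\tr\rho+\tau(M).
\end{equation}
Let $N(M)$ be the number of eigenvalues of $M$ above $z$. The matrix $\Gamma-\rho=(M-D-zI)_+$ has its eigenvalues in $[0,1)$. Its rank is at most $N(M)$, because $D\succeq0$. Thus
\begin{equation}\label{eq:gamma}
\Gamma_{ii}\le2,\qquad\tr\Gamma\le\tr\rho+N(M).
\end{equation}

\emph{Step 2: derivatives of $F$.} Keep $D$ fixed. The function $\Phi(M')=\tr D+\tr f(M'-D)$ is $C^2$ near $M$. It majorizes the convex function $F$ and agrees with it at $M$. Hence $F$ is differentiable at $M$, and $\nabla F(M)=\rho$. In particular $\rho$ does not depend on the choice of $D$, and it is continuous in $M$. The same holds for $\Gamma$, which is a continuous function of $\rho$.

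Let $\lambda_a$ and $\psi_a$ be the eigenvalues and orthonormal eigenvectors of $M-D$. By the Daleckii--Krein formula \cite[Theorem V.3.3]{Bh}, the second derivative of $\Phi$ at $M$ in the direction $E_{ij}$ equals
\[
\sum_{a,b}\frac{f'(\lambda_a)-f'(\lambda_b)}{\lambda_a-\lambda_b}\langle\psi_a,E_{ij}\psi_b\rangle^2.
\]
By \eqref{eq:divided} this is at most
\[
\tr(\Gamma E_{ij}\Gamma E_{ij})+2\tr(\Gamma E_{ij}^2)=2\Gamma_{ii}\Gamma_{jj}+2\Gamma_{ij}^2+2(\Gamma_{ii}+\Gamma_{jj}).
\]
By \eqref{eq:gamma} we have $\Gamma_{ij}^2\le\Gamma_{ii}\Gamma_{jj}\le\Gamma_{ii}+\Gamma_{jj}$. Since $\Phi$ touches $F$ from above, at every $M$,
\[
\limsup_{s\to0}\frac{F(M+sE_{ij})+F(M-sE_{ij})-2F(M)}{s^2}\le6(\Gamma_{ii}+\Gamma_{jj})\le24.
\]
By Schwarz's criterion, $s\mapsto F(M+sE_{ij})-12s^2$ is concave. As $F$ is convex, its directional derivative $2\rho_{ij}$ is Lipschitz along every line in the direction $E_{ij}$. Almost everywhere on such a line, the derivative of $2\rho_{ij}$ lies in $[0,6(\Gamma_{ii}+\Gamma_{jj})]$.

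\emph{Step 3: integration by parts.} Take $M=\sum_{i<j}2a_{ij}U_{ij}E_{ij}$, where the $U_{ij}$ are independent and uniform on $[-1,1]$, with signs $\eps_{ij}$. For such a variable $U$ and Lipschitz $\varphi$ we have $\E\,U\varphi(U)=\frac12\E(1-U^2)\varphi'(U)$. Therefore
\[
\E\tr(M\rho)=\sum_{i<j}\E\big[2a_{ij}U_{ij}\cdot2\rho_{ij}\big]
\le12\sum_{i<j}a_{ij}^2\,\E(\Gamma_{ii}+\Gamma_{jj})\le12\,\E\tr\Gamma.
\]
Together with \eqref{eq:lower}, \eqref{eq:gamma} and $z\ge12$, this yields $\E\tau(M)\le12\,\E N(M)$. Now $\E[M\mid\eps]=Y$ and $\tau$ is convex. Using also Lemma \ref{lem:contr} for the Schatten $2k$-norm, we obtain
\[
\E\tau(Y)\le\E\tau(M)\le12\,\E\tr(M/z)^{2k}\le12\,\E\tr(2Y/z)^{2k}.
\]
The same bound holds for $-Y$. Let $D^\pm$ attain $\tau(\pm Y)$, and let $S$ be the set of $i$ with $\max(D^+_{ii},D^-_{ii})>1$. Then $|S|\le\tau(Y)+\tau(-Y)$ and $\pm Y_{S^c}\preceq(z+2)I$.
\end{proof}

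\subsection{Restoring Rows and Columns}
The recursion in the next proof is an inequality version of the recursion for the matching polynomial \cite{HL}, which underlies \cite{MSS}. Inserting vertices one at a time, with a determinant weight restricted to the positive definite event, is the method of \cite{JSS,Be}. We combine it with Hadamard's inequality, which cancels the terms of second order in the entries.

\begin{lemma}\label{lem:det}
Let $B=(a_{ij}\eps_{ij})$ be a rectangular matrix with deterministic $a_{ij}$ and all signs independent. Suppose its rows and columns have Euclidean norm at most $1$. Put $\Delta(B)=\sum_j\sum_{i\ne i'}a_{ij}^2a_{i'j}^2$. Then for $u\ge2$,
\[
\P\{\|B\|\le u\}\ge\exp\big(-4\Delta(B)/u^4\big).
\]
\end{lemma}

\begin{proof}
Put $s_{ij}=a_{ij}^2/u^2$, so that all row and column sums of $(s_{ij})$ are at most $1/4$. Regard the row set $\{1,\dots,m\}$ and the column set $J$ as disjoint. For a set $V$ of rows and columns, let $K_V$ be the corresponding submatrix of $B/u$. Define
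\[
w(V)=\det(I-K_V^\top K_V)\,\mathbb I_{\{\|K_V\|<1\}},\qquad Z(V)=\E w(V),
\]
with $w(V)=1$ if the submatrix is empty. This definition is unchanged by transposition.

Let $i\in V$ be a row, and let $x$ be that row of $K_V$. On the event $\|K_{V-i}\|<1$, put $G=(I-K_{V-i}^\top K_{V-i})^{-1}$. The rank one determinant formula and Cramer's rule give, on this event,
\[
w(V)=w(V-i)(1-x^\top Gx)_+,\qquad w(V-i)G_{jj}=w(V-i-j).
\]
Off this event $w(V)=w(V-i)=0$. Dropping the positive part and averaging first over $x$, we get
\begin{equation}\label{eq:rec}
Z(V)\ge Z(V-i)-\sum_{j\in V\cap J}s_{ij}Z(V-i-j).
\end{equation}
The analogous inequality holds for columns. By induction on $|V|$, it follows that $Z(V)\ge\frac12Z(V-y)>0$ for all $y\in V$.

Insert this bound into the column version of \eqref{eq:rec}. If $j\in V$ is a column and $c=\sum_{i'\in V\setminus J}s_{i'j}\le1/4$, then
\[
Z(V-j)\le(1-2c)^{-1}Z(V)\le(1+4c)Z(V).
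\]
Now apply \eqref{eq:rec} to $V_i=\{1,\dots,i\}\cup J$:
\[
\frac{Z(V_i)}{Z(V_{i-1})}\ge1-r_i-4\beta_i,\quad\text{where}\quad r_i=\sum_js_{ij},\quad\beta_i=\sum_js_{ij}\sum_{i'<i}s_{i'j}.
\]
Here $r_i\le1/4$ and $\beta_i\le1/16$. On the other hand, Hadamard's inequality for $I-BB^\top/u^2$ gives $w(V_m)\le\mathbb I_{\{\|B\|<u\}}\prod_i(1-r_i)$. Hence
\[
\P\{\|B\|<u\}\ge\prod_i\Big(1-\frac{16}3\beta_i\Big)\ge\exp\Big(-8\sum_i\beta_i\Big).
\]
Since $\sum_i\beta_i=\Delta(B)/(2u^4)$, the proof is complete.
\end{proof}

Suppose that $A$ is admissible and that each of its nonzero entries has an index in a set $T$. List the indices of $T$ first, and write $A\circ\eps=B+B^\top$ with $B$ upper triangular. Only the rows of $B$ in $T$ can be nonzero, so $\Delta(B)\le|T|$. Thus
\begin{equation}\label{eq:restore}
h(A,2u)\le4|T|/u^4,\qquad u\ge2.
\end{equation}

\begin{lemma}\label{lem:block}
Let $A$ be an admissible $n\times n$ matrix, $z\ge12$, and let $k\ge1$ be an integer. Then
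\[
h(A,z+6)\le nz^{-k}+24z^k\,\E_\eps\tr\big(2(A\circ\eps)/z\big)^{2k}.
\]
\end{lemma}

\begin{proof}
Let $Y$ and $S$ be as in Lemma \ref{lem:delete}. For a deterministic set $T$, the entries with an index in $T$ are independent of $Y_{T^c}$. By \eqref{eq:restore} with $u=2$,
\[
\P\{\|Y\|\le z+6\}\ge e^{-|T|}\,\P\{\|Y_{T^c}\|\le z+2\}\ge e^{-|T|}\,\P\{S=T\}.
\]
Put $q=k\log z$, multiply by $e^{-q|T|}$, and sum over $T$. Jensen's inequality gives
\[
(1+e^{-q})^n\,\P\{\|Y\|\le z+6\}\ge\E e^{-(q+1)|S|}\ge e^{-(q+1)\E|S|}.
\]
The claim follows from $q+1\le z^k$ and the bound on $\E|S|$.
\end{proof}

\subsection{Conclusion of the Proof}
It remains to remove the dimension from Lemma \ref{lem:block}. We divide the indices into levels of doubly exponential size, as in \cite{LvHY,LS,Me}. Here the bound on the size of each level carries an additional factor $\Lambda(t)$.

\begin{proof}[Proof of Theorem \ref{th:local}]
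By scaling, let $t=1$. Put $\Lambda=\Lambda(1)$ and $\Omega=\{R(X)\le1\}$. If $\Lambda=0$, then $\|X\|\le1$ almost surely. So we may assume that $\Lambda>0$ and $\P(\Omega)>0$.

Write $X_{ij}=\eps_{ij}|X_{ij}|$, with the signs independent of the absolute values. Set
\[
a_{ij}=\min(|X_{ij}|,1)\,\mathbb I_{\{i\ne j\}},\qquad s_{ij}=\E a_{ij}^2,\qquad Y=A\circ\eps.
\]
On $\Omega$ the random matrix $A$ is admissible and $\|X\|\le\|Y\|+1$.

\emph{Step 1: the levels.} Let $p_l=4^l$ for $l\ge0$. Consider the unit vectors $v$ with at most $p_l+1$ nonzero coordinates and $\P\{\|Xv\|_2>1\}>e^{-p_l}/8$. Choose a maximal disjoint system of such vectors, and let $K_l$ be the union of their supports. By the definition of $\Lambda$,
\[
|K_l|\le8(p_l+1)e^{p_l}\Lambda\le8\Lambda e^{2p_l}.
\]
Let $v$ be a unit vector whose support avoids $K_l$ and has size at most $p_l+1$. Maximality and Lemma \ref{lem:contr} give $\P\{\|Yv\|_2>1\}\le e^{-p_l}/4$. Lemma \ref{lem:hj}, applied to $Yv=\sum_{i<j}Y_{ij}E_{ij}v$, then gives
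\begin{equation}\label{eq:weak}
\E\|Yv\|_2^{4p_l}\le5^{4p_l}.
\end{equation}
In particular, $\sum_js_{ij}\le25$ for $i\notin K_0$.

Define $W_0=K_0$ and
\begin{equation}\label{eq:W}
W_{l+1}=W_l\cup K_{l+1}\cup\Big\{j:\sum_{i\in W_l\setminus W_0}s_{ij}>25e^{-3p_l}\Big\}.
\end{equation}
The last set has at most $e^{3p_l}|W_l|$ elements. Hence $|W_{l+1}|\le8\Lambda e^{8p_l}+2e^{3p_l}|W_l|$, and by induction
\begin{equation}\label{eq:size}
|W_l|\le16\Lambda e^{2p_l}.
\end{equation}
Choose $L\ge1$ with $n\le16\Lambda e^{2p_L}$, and redefine $W_l=\{1,\dots,n\}$ for $l\ge L$. This preserves \eqref{eq:size}. The sets $V_0=W_0$ and $V_l=W_l\setminus W_{l-1}$, $l\geq 1$, form a deterministic partition of the indices.

\emph{Step 2: splitting the matrix.} Consider a pair $i\in V_l$, $j\in V_m$ with $l\le m$. Put the entry $a_{ij}=a_{ji}$ into $A^{(0)}$ if $l=0$, into $A^{(l)}$ if $l\ge1$ and $m\le l+1$, and into $A^{\mathrm{far}}$ otherwise. Given $A$, the signed pieces are independent.

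For $l\ge1$ we regard $A^{(l)}$ as a matrix indexed by $V_l\cup V_{l+1}$. The pieces with odd $l$ form a block diagonal matrix, and so do those with even $l\ge2$. For $z\ge12$ we have $2z+2(z+6)+2z\le7z$, so
\begin{equation}\label{eq:split}
h(A,7z)\le h(A^{(0)},2z)+\sum_{l=1}^Lh(A^{(l)},z+6)+h(A^{\mathrm{far}},2z).
\end{equation}

\emph{Step 3: bounds for the pieces.} On $\Omega$, inequality \eqref{eq:restore} bounds the first term by
\[
H_0:=4|W_0|/z^4\le C\Lambda/z^4.
\]

For the last term write $A^{\mathrm{far}}\circ\eps=B+B^\top$, where $B$ contains the entries whose row has the lower level. On $\Omega$, Lemma \ref{lem:det} bounds this term by $H_{\mathrm{far}}:=4\Delta(B)/z^4$. If $j\in V_m$ with $3\le m\le L$, then $j\notin W_{m-1}$, and $W_{m-1}$ is given by \eqref{eq:W}. By independence and \eqref{eq:size},
\[
\E\Delta(B)\le\sum_{m=3}^L\sum_{j\in V_m}\Big(\sum_{i\in W_{m-2}\setminus W_0}s_{ij}\Big)^2
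\le\sum_{m=3}^L25e^{-3p_{m-2}}\cdot25|W_{m-2}|\le C\Lambda.
\]

Now fix $1\le l\le L$. Put $k=p_{l-1}$, $Y^{(l)}=A^{(l)}\circ\eps$ and $n_l=|V_l\cup V_{l+1}|$. By \eqref{eq:size}, $n_l\le16\Lambda e^{32k}$. On $\Omega$, Lemma \ref{lem:block} bounds $h(A^{(l)},z+6)$ by
\[
H_l:=n_lz^{-k}+24z^k\,\E_\eps\tr(2Y^{(l)}/z)^{2k}.
\]
The set $V_l\cup V_{l+1}$ avoids $K_{l-1}$. By \eqref{eq:weak} and Lemma \ref{lem:contr}, Lemma \ref{lem:trace} applies to $Y^{(l)}/5$. Hence
\[
\E H_l\le n_lz^{-k}+24z^kn_l(C/z)^{2k}\le\Lambda(C_1/z)^{p_{l-1}}.
\]

\emph{Step 4: averaging over the absolute values.} Let $z\ge\max(12,2C_1)$ and put $H=H_0+H_{\mathrm{far}}+\sum_{l=1}^LH_l$. We have shown that $h(A,7z)\le H$ on $\Omega$, and that $\E H\le C_2\Lambda/z$.

The function $H$ is a polynomial in the $a_{ij}$ with nonnegative coefficients. So it is bounded and nondecreasing in the variables $|X_{ij}|$, whereas $\mathbb I_\Omega$ is nonincreasing. Lemma \ref{lem:corr}(a) gives $\E[H\mid\Omega]\le\E H$. By Jensen's inequality,
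\[
\P\{\|X\|\le8z\}\ge\E\big[\mathbb I_\Omega e^{-H}\big]\ge\P(\Omega)\,e^{-C_2\Lambda/z}.
\]
Taking $z=\max(12,2C_1,C_2)/\delta$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\mathcal V$ be a disjoint system. The variable $X_{ij}$ affects $Xv$ only if the support of $v$ contains $i$ or $j$, which happens for at most two $v\in\mathcal V$. Since $\|X\|\le t$ implies $\|Xv\|_2\le t$ for all $v\in\mathcal V$, Lemma \ref{lem:corr}(b) gives the upper bound.

By \eqref{eq:rows} we have $\P\{R(X)\le t\}\ge Q(t)$. Also $e^{-\Lambda(t)}\ge Q(t)$, because $e^{-x}\ge1-x$. Theorem \ref{th:local} with $\delta=1$ gives the lower bound.
\end{proof}

\section{Application: Gaussian mixtures and graph signings}

For Theorem \ref{th:gauss} we show that multiplying $t$ by a constant increases $\P\{R(X)\le t\}$ enough to absorb the exponential factor in Theorem \ref{th:local}.

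\begin{proof}[Proof of Theorem \ref{th:gauss}]
The upper bound follows from $R(X)\le\|X\|$. For the lower bound we condition on $(b_{ij})$, so we may assume it is deterministic and nonnegative. Put $\pi_i(t)=1$ if $\sigma_i>2t$, and $\pi_i(t)=e^{-t^2/(2m_i^2)}$ otherwise, with $\pi_i=0$ if $m_i=0$. The function $\Pi(t)=\sum_i\pi_i(t)$ is nonincreasing.

We first claim that
\begin{equation}\label{eq:LP}
\Lambda(4t)\le\Pi(t).
\end{equation}
It suffices to show that $\P\{\|Xv\|_2>4t\}\le\max_{i\in U}\pi_i(t)$ for every unit vector $v$ with support $U$. We may assume that $\sigma_i\le2t$ on $U$. Then $\E\|Xv\|_2^2=\sum_iv_i^2\sigma_i^2\le4t^2$. As a function of $(g_{ij})_{i\ge j}$, the norm $\|Xv\|_2$ is Lipschitz with constant $\sqrt2\max_{i\in U}m_i$. Gaussian concentration now gives the claim.

Next let $\phi(t)=\log\P\{R(X)\le t\}$. Rescaling the Gaussian integral by $t$ and differentiating, we get
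\[
t\phi'(t)=\sum_{i\ge j}\kappa_{ij},\qquad\kappa_{ij}=1-\E[g_{ij}^2\mid R(X)\le t].
\]
Given the other variables, the event $\{R(X)\le t\}$ is either empty or of the form $\{|g_{ij}|\le a\}$ with $a\le t/b_{ij}$. For $0<a<\infty$, integration by parts gives
\[
1-\E\big[g^2\bigm||g|\le a\big]=\frac{ae^{-a^2/2}}{\int_0^ae^{-x^2/2}\,dx}\ge e^{-a^2/2}.
\]
Hence $\kappa_{ij}\ge e^{-t^2/(2b_{ij}^2)}$ if $b_{ij}>0$, and $\kappa_{ij}=0$ otherwise. Moreover $\sum_jb_{ij}^2(1-\kappa_{ij})\le t^2$, so $\max_j\kappa_{ij}\ge3/4$ whenever $\sigma_i>2t$. In all cases $\sum_j\kappa_{ij}\ge\pi_i(t)/2$, and therefore $t\phi'(t)\ge\Pi(t)/4$.

Integrating over $[t,3t]$ and using \eqref{eq:LP}, we obtain
\[
\phi(12t)\ge\phi(3t)\ge\phi(t)+\Pi(3t)/4\ge\phi(t)+\Lambda(12t)/4.
\]
Theorem \ref{th:local} at level $12t$ with $\delta=1/4$ gives $\P\{\|X\|\le48Ct\}\ge e^{\phi(t)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:explicit}]
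All constants in this proof depend on $\alpha$. For $0<\alpha\le2$, a variable $\xi$ with density proportional to $e^{-|x|^\alpha}$ has the law of a standard Gaussian times an independent positive variable; see \cite{ENT}. Put $h_i(t)=-\log\P\{\|X_i\|_2\le t\}$. Theorem \ref{th:gauss} and \eqref{eq:rows} give
\[
\frac12\sum_ih_i(t)\le-\log\P\{\|X\|\le t\}\le\sum_ih_i(t/C).
\]
It remains to compare $h_i$ with the $i$-th summand of $\Psi$. Fix $i$ with $m_i>0$, and put
\[
Z=\|X_i\|_2,\qquad\ell(\lambda)=\sum_j\log(1+\lambda b_{ij}^2),\qquad\chi(t)=\sup_{\lambda\ge0}\{\ell(\lambda)-\lambda t^2\}.
\]
Comparison at $0$ and at $\infty$ shows that $-\log\E e^{-s\xi^2}\asymp_\alpha\log(1+s)$ for $s\ge0$. So there is a constant $K$ with
\[
\ell(\lambda)/K\le-\log\E e^{-\lambda Z^2}\le K\ell(\lambda).
\]
Markov's inequality gives $h_i(t)\ge\chi(\sqrt Kt)/K$. Also $h_i(t)\ge\P\{m_i|\xi|>t\}\gtrsim_\alpha e^{-(2t/m_i)^\alpha}$. Together these give the required lower bound on $h_i$.

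For the upper bound, apply \eqref{eq:ds} to the matrix that retains only row and column $i$ of $X$. Its norm lies between $Z$ and $2Z$. Hence there is a constant $K_1$ such that for $t\ge K_1\sigma_i$,
\[
\P\{Z>t\}\le\min\big(1/2,\,Ce^{-c(t/m_i)^\alpha}\big).
\]
In this range $h_i(t)\le2Ce^{-c(t/m_i)^\alpha}$.

If $t<K_1\sigma_i$, take $\lambda=h_i(t)/t^2$. Then $\E e^{-\lambda Z^2}\le\P\{Z\le t\}+e^{-\lambda t^2}=2e^{-h_i(t)}$, so $h_i(t)\le1+K\ell(\lambda)$. It follows that
\[
h_i(t)=2h_i(t)-\lambda t^2\le2+2K\chi(t/\sqrt{2K}).
\]
The additive constant can be absorbed, since the choice $\lambda=\sigma_i^{-2}$ shows that $\chi(t/(2K_1))\ge\log2-1/4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sign}]
For a unit vector $v$, the norm $\|Xv\|_2$ is a $\sqrt2$-Lipschitz seminorm of the signs. Its median is at most $\sqrt{2d}$, because $\E\|Xv\|_2^2\le d$. Talagrand's inequality \cite[Theorem 4.7]{LT} gives
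\[
\P\{\|Xv\|_2>\sqrt{2d}+u\}\le4e^{-u^2/16}.
\]
With $u=8t$ and $t\ge\sqrt d\ge1$ we get $\Lambda(10t)\le4ne^{-4t^2}\le ne^{-t^2}$. Since $R(X)=\sqrt d$, Theorem \ref{th:local} gives the result.
\end{proof}

\section{Discussion}

Corollary \ref{cor:sign} is optimal up to the constant multiplying $t^2$. Take a disjoint union of copies of the complete graph $K_{d+1}$, and let $\sqrt d\le t<d/C$. In each copy fix $r=\lfloor Ct\rfloor+2$ vertices. With probability at least $2^{-r^2}$ all edges among them are positive, and then $\|X\|>Ct$. The copies are independent, so
\[
\P\{\|X\|\le Ct\}\le\exp\Big(-\frac{n}{d+1}2^{-r^2}\Big)\le\exp(-ne^{-C't^2}).
\]
The same example shows that Theorem \ref{th:gauss} fails for signs. Coordinate vectors alone therefore do not suffice in the definition of $Q$.

The rescaling of $t$ in Theorem \ref{th:main} cannot be omitted. For Gaussian Wigner matrices and $t=\theta\sqrt n$ with fixed $1<\theta<2$, concentration gives $Q(t)\to1$, while $\P\{\|X\|\le t\}\to0$. Thus $C\ge2$. Our proof does not identify the best constant.

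Finally, our estimates for balls centered at zero use the symmetry of the entries. Without symmetry they still determine the concentration function in the spectral norm.

\begin{corollary}
Let $X$ be a real symmetric random matrix such that $\{X_{ij},i\ge j\}$ are independent, with arbitrary laws. Let $X'$ be an independent copy, and let $\tilde Q$ be the function $Q$ of the matrix $X-X'$. Then for every $t>0$,
\[
\tilde Q(t/C)^2\le\sup_M\P\{\|X-M\|\le t\}\le\tilde Q(2t)^{1/4},
\]
where $M$ ranges over deterministic matrices and $C$ is universal.
\end{corollary}

\begin{proof}
Denote the supremum by $\mathcal L(t)$. Conditioning on $X'$ gives $\P\{\|X-X'\|\le t\}\le\mathcal L(t)$. Independence and the triangle inequality give $\mathcal L(t)^2\le\P\{\|X-X'\|\le2t\}$. Now apply Theorem \ref{th:main} to $X-X'$.
\end{proof}

\end{document}
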